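\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\mathbf{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\begin{document}

\title{A Short Achievability Proof for the Multiple Access Channel with
Correlated States and Cribbing Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the two-user discrete memoryless multiple-access channel
in which each encoder knows part of an i.i.d.\ state non-causally and observes
the other encoder's inputs strictly causally and without noise. We give one
short proof of both rate regions that Zamanighomi, Emadi, Shirani Chaharsooghi
and Aref obtained for this channel. Codewords are selected by exponential
races, so their joint law, averaged over the code, is exactly i.i.d. Cutting
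each race at a threshold gives a random bin, and every decoder chooses the bin
of largest posterior mass. The analysis consists of one integral, Markov's
inequality and the weak law of large numbers. It needs no covering, packing,
Markov or matching lemma. The same argument gives those authors' region for
the Gaussian channel with three independent additive Gaussian states.
\end{abstract}

\section{\textbf{Introduction}}
Coding with state information at the transmitter goes back to Shannon
\cite{Sh}, who treated causal knowledge. The non-causal problem was solved by
Gel'fand and Pinsker \cite{GP}, and its Gaussian version by Costa \cite{Co}.

In a multiple-access channel (MAC), the encoders may also cooperate by
overhearing, or cribbing, each other's inputs. Willems and van der Meulen
\cite{WM} found the capacity region without states, using block-Markov
encoding and backward decoding. Bross and Lapidoth \cite{BL} added a state
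known to a single cribbing encoder. Zamanighomi, Emadi, Shirani Chaharsooghi
and Aref \cite{Z} gave two achievable regions for the case in which both
encoders crib and both have state information; see also \cite{EZA}. Their
proof tracks nine error events per block for the first region and ten for the
second. Besides covering and packing estimates, it invokes a Markov lemma to
show that codewords selected separately by the two encoders are jointly
typical. The extension to noisy cribbing \cite{EKSA} also works with joint
typicality.

Several later methods dispense with typicality, although we know of no written
proof of these two regions by any of them. The random binning and likelihood
coding methods of Yassaee, Aref and Gohari \cite{Y1,Y2,Y3} control the
discrepancy between the law induced by the code and the desired law. The
Poisson functional representation of Li and El Gamal \cite{LE}, which on a
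finite set is a race of exponential variables, produces the desired law
exactly. Li and Anantharam \cite{LA} decode it by a second race, analyzed by
their Poisson matching lemma. In our problem, however, the receiver must use
three separately selected codewords together. Joint decoding is handled in
\cite{LA} by a generalized matching lemma on ranks, and by Liu and Li
\cite{LL} through a sequence of soft decisions and a refinement lemma built on
that rank estimate.

In this paper, we keep the race at the encoders and remove it from the
decoders. The sequences whose exponential variables lie below a threshold form
a random bin, which contains the winner with high probability. A decoder needs
only one further fact: a fixed sequence lies in the bin with small
probability. These probabilities multiply over a product of independent bins.
Hence decoding with three codewords is the same calculation as decoding with
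one, and a single estimate serves the receiver and both encoders, in both
theorems.

The regions and the cooperation strategy are those of \cite{Z}, following
\cite{WM}. The race identity is classical (see \cite{Ma}), and its use to
obtain an exact joint law comes from \cite{LE,LA}. Scoring a whole bin is
studied by Merhav \cite{Me}, and the mean posterior mass of a random bin is
used in \cite[Theorem~2]{Y2}. Our contribution is to join these ideas through
the threshold. No result of the cited papers is assumed.

Section II fixes the model, and Section III states and proves the two regions.
Section IV derives the Gaussian region, and Section V concludes.

\section{\textbf{Channel Model}}
Capital letters are random variables, lower case letters are their values, and
bold letters are sequences of length $n$. We write $P(\bs v|\bs a)$ for the
product $\prod_{t=1}^n P_{V|A}(v_t|a_t)$ and $P(C|\bs a)$ for its sum over
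$\bs v\in C$. Laws conditioned on a null event are chosen arbitrarily.
Logarithms have base 2. Throughout, $i\in\{1,2\}$ and $j\in\{0,1,2\}$.

The channel $P_{Y|X_1X_2S}$ is memoryless. Its state $S=(S_0,S_1,S_2)$ is
i.i.d.\ over time with law $P_S$. Encoder $i$ knows the sequences of $S_0$ and
$S_i$ in advance. All alphabets are finite, except in Section IV.

\textbf{Encoding and decoding}: The messages $W_i\in\mathcal W_i$ are uniform,
and independent of each other and of the states. A code of length $m$ consists
of deterministic maps
\begin{align*}
X_{i,t}&=f_{i,t}(W_i,S_0^m,S_i^m,X_{3-i}^{t-1}),\quad 1\le t\le m,\\
(\hat W_1,\hat W_2)&=g(Y^m).
\end{align*}
A nonnegative pair $(R_1,R_2)$ is \emph{achievable} if, for every $\delta>0$
and all large $m$, some code has $\frac1m\log|\mathcal W_i|\ge R_i-\delta$ and
$\Pr\{(\hat W_1,\hat W_2)\ne(W_1,W_2)\}\le\delta$. This definition includes
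the closure that is taken in the capacity region of \cite{Z}.

\section{\textbf{Main Result}}
The two theorems below are Theorems 1 and 2 of \cite{Z}. In both, $U,V_1,V_2$
are auxiliary variables on finite alphabets, and the joint law is any law of
the form
\begin{equation}\label{law}
P_S\,P_{U|S_0}\,P_{X_1V_1|US_0S_1}\,P_{X_2V_2|US_0S_2}\,P_{Y|X_1X_2S}.
\end{equation}

\begin{theorem}
Let $S_0$ be constant, and let $S_1,S_2$ be arbitrarily correlated. A
nonnegative pair $(R_1,R_2)$ is achievable if
\begin{align*}
R_1&\le I(X_1;V_1|U,S_2)-I(V_1;S_1|U,S_2),\\
R_2&\le I(X_2;V_2|U,S_1)-I(V_2;S_2|U,S_1),\\
R_1+R_2&\le I(Y;U,V_1,V_2)-I(V_1,V_2;S_1,S_2|U).
\end{align*}
\end{theorem}

\begin{theorem}
Let $S_0,S_1,S_2$ be independent. A nonnegative pair $(R_1,R_2)$ is achievable
if
\begin{align*}
R_1&\le I(X_1;V_1|U,S_0)-I(V_1;S_1|U,S_0),\\
R_2&\le I(X_2;V_2|U,S_0)-I(V_2;S_2|U,S_0),\\
R_1+R_2&\le I(Y;U,V_1,V_2)-I(U,V_1,V_2;S_0,S_1,S_2).
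\end{align*}
\end{theorem}

\begin{remark}\normalfont
Put $V_0=U$, $V=(V_0,V_1,V_2)$, $R_0=R_1+R_2$ and
\begin{gather*}
A_0=S_0,\quad A_i=(U,S_0,S_i),\quad H_j=H(V_j|A_j),\\
O_i=(U,S_0,S_{3-i},X_i).
\end{gather*}
Thus $V_j$ is selected from the knowledge of $A_j$, and $O_i$ is what the
partner of encoder $i$ observes. The hypotheses of either theorem read
\begin{equation}\label{region}
\begin{aligned}
R_i&\le H_i-H(V_i|O_i),\\
R_0&\le H_0+H_1+H_2-H(V|Y).
\end{aligned}
\end{equation}
Indeed, \eqref{law} gives $H(V_i|U,S)=H_i$ and $H(V|S)=H_0+H_1+H_2$. The bound
on $R_i$ in Theorem 1 is $H(V_i|U,S)-H(V_i|O_i)$. In Theorem 2 it is
$H_i-H(V_i|U,S_0,X_i)$, and there $S_{3-i}$ is independent of
$(U,S_0,X_i,V_i)$. Both sum bounds equal $I(V;Y)-I(V;S)=H(V|S)-H(V|Y)$,
because $I(U;S)=0$ in Theorem 1.
\end{remark}

\begin{proof}[Proof of Theorems 1 and 2]
We show that \eqref{region} suffices for any $P_S$. Fix $\epsilon>0$ and set
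\begin{gather*}
M_i=\lfloor 2^{n(R_i-4\epsilon)^+}\rfloor,\qquad M_0=M_1M_2,\\
\theta_j=2^{-n(H_j-\epsilon)}.
\end{gather*}
Either $M_j=1$ or $M_j\le2^{n(R_j-4\epsilon)}$, so in all cases
\begin{equation}\label{size}
M_j-1\le 2^{n(R_j-4\epsilon)}.
\end{equation}
A block of $n$ channel uses carries a triple $w=(w_0,w_1,w_2)$, where $w_j$
takes $M_j$ values and encoder $i$ knows $(w_0,w_i)$.

\textbf{Codebook generation}: Draw a table $T_0$ for each $w_0$, and a table
$T_i$ for each pair $(w_0,w_i)$. A table $T_j$ assigns an exponential variable
of mean one to every $\bs v\in\mathcal V_j^n$. Write $T_0^w,T_1^w,T_2^w$ for
the tables that belong to $w$, and define the bins
\[
C_j^w=\{\bs v:T_j^w(\bs v)\le\theta_j\}.
\]
A fixed sequence lies in $C_j^w$ with probability
$1-e^{-\theta_j}\le\theta_j$. For each $(\bs a_i,\bs v_i)$, also draw an input
$\bs x_i(\bs a_i,\bs v_i)$ from $P(\bs x_i|\bs a_i,\bs v_i)$. All draws are
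independent.

\textbf{Encoding}: Encoder $i$ computes
\begin{equation}\label{enc}
\bs v_j=\argmin_{\bs v}\frac{T_j^w(\bs v)}{P(\bs v|\bs a_j)},
\end{equation}
first for $j=0$ and then for $j=i$, and sends $\bs x_i(\bs a_i,\bs v_i)$. A
ratio with denominator zero is infinite, and ties here and below are broken in
a fixed order. Encoders that hold the same $w_0$ obtain the same
$\bs u=\bs v_0$.

\textbf{Decoding}: After the block, encoder $3-i$ knows $w_0$ and $\bs o_i$,
and decides
\begin{equation}\label{crib}
\hat w_i=\argmax_{w_i}P(C_i^w|\bs o_i).
\end{equation}
The receiver, once it knows $(w_1,w_2)$, decides
\begin{equation}\label{rec}
\hat w_0=\argmax_{w_0}P(C_0^w\times C_1^w\times C_2^w\,|\,\bs y).
\end{equation}

The full code uses this codebook in $B$ consecutive blocks, linked as in
\cite{WM,Z}. User $i$ has the message $(w_i^1,\dots,w_i^{B-1})$, and we put
$w_i^0=w_i^B=1$. Block $b$ carries $(w_0^b,w_1^b,w_2^b)$, where
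$w_0^b=(w_1^{b-1},w_2^{b-1})$. Each encoder forms its estimate of $w_0^{b+1}$
by applying \eqref{crib} to block $b$, so the code is strictly causal. The
receiver applies \eqref{rec} to blocks $B,B-1,\dots,2$, and each decision
supplies the pair needed for the next.

\textbf{Error probability analysis}: Probabilities include the random
codebook. In steps 1 and 2 we consider one block with a fixed triple $w$, in
which every terminal holds the correct indices.

\emph{1) The codewords have the right law and lie in their bins.} Fix
$\bs a_j$ and a sequence $\bs v$ with $p=P(\bs v|\bs a_j)>0$. Given
$T_j^w(\bs v)=x$, this sequence wins \eqref{enc} with probability
$\prod_{\bs v'\ne\bs v}e^{-xP(\bs v'|\bs a_j)/p}=e^{-x(1-p)/p}$. Hence, for
$t\ge0$,
\begin{equation}\label{race}
\Pr\{\bs v\text{ wins},\,T_j^w(\bs v)>t\}
=\int_t^\infty\! e^{-x/p}dx=p\,e^{-t/p}.
\end{equation}
At $t=0$, this says that \eqref{enc} samples from $P(\cdot|\bs a_j)$. Each of
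$\bs V_0,\bs V_1,\bs V_2,\bs X_1,\bs X_2$ is produced from draws independent
of the states and of the preceding sequences. Therefore
$(\bs S,\bs V,\bs X_1,\bs X_2,\bs Y)$ is exactly i.i.d.\ with law \eqref{law}.
At $t=\theta_j$, \eqref{race} gives
\begin{equation}\label{miss}
\Pr\{\bs V_j\notin C_j^w\}=\E\,e^{-\theta_j/P(\bs V_j|\bs A_j)}\to0,
\end{equation}
since $-\frac1n\log P(\bs V_j|\bs A_j)\to H_j$ in probability by the weak law
of large numbers.

\emph{2) The correct bin is the heaviest.} Let $(K,O,M,\theta)$ stand for
$(V_i,O_i,M_i,\theta_i)$ in rule \eqref{crib}, and for
$(V,Y,M_0,\theta_0\theta_1\theta_2)$ in rule \eqref{rec}, where ``bin'' now
means the product set. In either case, \eqref{region} and \eqref{size} give
\begin{equation}\label{slack}
(M-1)\theta\le2^{-n(H(K|O)+\epsilon)}.
\end{equation}
The $M-1$ wrong bins come from tables that were not used in the block. For
\eqref{rec}, this is because changing $w_0$ changes all three tables. Each
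wrong bin is therefore independent of $(\bs K,\bs O)$, and it contains any
fixed point with probability at most $\theta$. So the sum $L$ of $P(C|\bs O)$
over the wrong bins $C$ satisfies
\[
\E[L\,|\,\bs K,\bs O]\le(M-1)\theta.
\]
If $\bs K$ lies in the correct bin, an error requires $L\ge P(\bs K|\bs O)$.
By Markov's inequality,
\begin{equation}\label{wrong}
\Pr\{L\ge P(\bs K|\bs O)\}\le
\E\min\Bigl\{1,\frac{(M-1)\theta}{P(\bs K|\bs O)}\Bigr\}.
\end{equation}
This tends to zero by \eqref{slack}, since
$-\frac1n\log P(\bs K|\bs O)\to H(K|O)$ in probability. Together with
\eqref{miss}, it shows that all three decisions are correct except with
probability at most $\delta_n$, where $\delta_n\to0$ does not depend on $w$.

\emph{3) All blocks.} Fix the messages, and write the channel as a function of
its inputs, its state and independent noise. Compare the actual transmission
with one that has the same codebook, states and noise, but in which every
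terminal is handed the correct indices in every block. By the union bound, all
decisions in the latter are correct with probability at least $1-B\delta_n$.
On that event, forward induction on $b$ shows that the two transmissions
coincide, and backward induction shows that the actual receiver recovers both
messages.

Averaging over the messages, we find a fixed codebook with error probability
at most $B\delta_n$. For total length $m$, take $n=\lfloor m/B\rfloor$ and
ignore the remaining channel uses. As $m\to\infty$, the error vanishes and the
rates tend to $(1-1/B)(R_i-4\epsilon)^+$. Since $B$ and $\epsilon$ are
arbitrary, $(R_1,R_2)$ is achievable.
\end{proof}

\begin{remark}\label{count}\normalfont
Steps 1 and 2 also hold for real states, inputs and outputs, provided that
each $V_j$ is countably valued with finite entropy and $X_i$ is a measurable
function of $(A_i,V_i)$. The inputs then need no random draw, and the weak law
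still applies. The minimum in \eqref{enc} is attained almost surely, because
\eqref{race} at $t=0$ sums to one over $\bs v$.
\end{remark}

\section{\textbf{Gaussian Channel}}
Let $Y=X_1+X_2+S_0+S_1+S_2+Z$, where $S_j\sim\mathcal N(0,Q_j)$ and
$Z\sim\mathcal N(0,N)$ are independent and $N>0$. Encoder $i$ must satisfy
$\sum_tX_{i,t}^2\le mP_i$, where $P_i>0$. As in \cite{Z}, choose
$\alpha_i\in[0,1]$ and $\eta_i\in[1-\min\{1,Q_i/P_i\},1]$, and spend the power
$(1-\eta_i)P_i$ on cancelling $S_i$. Put
\begin{align*}
Q_i'&=\bigl(\sqrt{Q_i}-\sqrt{(1-\eta_i)P_i}\bigr)^2,\\
\sigma_0&=\sqrt{\alpha_1\eta_1P_1}+\sqrt{\alpha_2\eta_2P_2},\quad
\sigma_i^2=(1-\alpha_i)\eta_iP_i,\\
N_0&=\sigma_1^2+\sigma_2^2+Q_1'+Q_2'+N,\\
N_i&=\sigma_{3-i}^2+Q_{3-i}'+N.
\end{align*}
In this notation, Theorem 3 of \cite{Z} is the following.

\begin{theorem}
For this channel and any such $\alpha_i,\eta_i$, a nonnegative pair
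$(R_1,R_2)$ is achievable if
\begin{equation}\label{gauss}
R_1+R_2\le\sum_{j=0}^2\frac12\log\Bigl(1+\frac{\sigma_j^2}{N_j}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem 3]
In the first channel use, encoder $i$ reveals its message to its partner as a
point of $[0,\sqrt{P_i}]$. One block then carries both messages as $w_0$, with
$w_1=w_2=1$. Only rule \eqref{rec} is used, so only the sum bound in
\eqref{region} is required.

We use Costa's auxiliary variables \cite{Co}, rounded so that
Remark~\ref{count} applies. Let $[\cdot]$ round to the nearest multiple of
$\Delta>0$. Let $G_j\sim\mathcal N(0,\sigma_j^2)$ be independent of each other
and of $(S,Z)$. Put $c_j=\sigma_j^2/(\sigma_j^2+N_j)$,
$\kappa_i=\sqrt{(1-\eta_i)P_i/Q_i}$ and
$\lambda_i=\sqrt{\alpha_i\eta_iP_i}/\sigma_0$, with $\kappa_i=0$ if $Q_i=0$
and $\lambda_i=1/2$ if $\sigma_0=0$. Then $\lambda_1+\lambda_2=1$, and
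$S_i'=(1-\kappa_i)S_i$ has variance $Q_i'$. Define, starting with $j=0$,
\begin{gather*}
D_0=S_0,\qquad D_i=G_0'+S_0+S_i',\\
V_j=[G_j+c_jD_j],\qquad G_j'=V_j-c_jD_j,\\
X_i=\lambda_iG_0'+G_i'-\kappa_iS_i.
\end{gather*}
Here $D_j$ is a function of $A_j$, and $X_i$ is a function of $(A_i,V_i)$, so
the law has the form \eqref{law}. Each $V_j$ is lattice valued with finite
variance, and hence has finite entropy.

We have $Y=D_j+G_j'+Z_j$, where
\begin{align*}
Z_0&=G_1'+G_2'+S_1'+S_2'+Z,\\
Z_i&=G_{3-i}'+S_{3-i}'+Z.
\end{align*}
Thus $V_j-c_jY=(1-c_j)G_j'-c_jZ_j$. Since $|G_j'-G_j|\le\Delta$, as
$\Delta\to0$ we get $\E X_i^2\to P_i$ and
\[
e_j:=\E(V_j-c_jY)^2\to\frac{\sigma_j^2N_j}{\sigma_j^2+N_j}.
\]
If $\sigma_j=0$, then $V_j=0$ and this index contributes nothing. Otherwise,
let $\Xi$ be independent and uniform on $(-\Delta/2,\Delta/2)$, and let $h$
denote differential entropy. The maximum entropy bounds for an interval and for
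a given second moment yield, respectively,
\begin{align*}
H_j+\log\Delta&\ge h(G_j+c_jD_j|A_j)=\tfrac12\log(2\pi e\sigma_j^2),\\
H(V_j|Y)+\log\Delta&=h(V_j+\Xi-c_jY\,|\,Y)\\
&\le\tfrac12\log\bigl(2\pi e(e_j+\Delta^2/12)\bigr).
\end{align*}
Subtract, and use $H(V|Y)\le\sum_jH(V_j|Y)$. The sum bound in \eqref{region}
is then at least the right side of \eqref{gauss}, less a term that vanishes
with $\Delta$.

To meet the power constraints, carry out the construction with $(1-\tau)P_i$
in place of $P_i$, where $\tau>0$ is small. The same $\alpha_i,\eta_i$ remain
admissible, and $\E X_i^2<P_i$ for small $\Delta$. An encoder whose block has
energy above $nP_i$ sends zeros instead. By step 1 and the weak law, this has
vanishing probability. Fix a good codebook as before, and let $\Delta\to0$ and
then $\tau\to0$.
\end{proof}

\section{\textbf{Conclusion}}
Both discrete regions of \cite{Z} are instances of the entropy conditions
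\eqref{region}, and two calculations show that these conditions suffice. The
integral \eqref{race} gives the joint law of the codewords and places them in
their bins. The first-moment bound \eqref{wrong} then handles all three
decoders. With rounded auxiliary variables, the same two calculations give the
Gaussian region.

\begin{thebibliography}{99}
\bibitem{Sh} C. E. Shannon, ``Channels with side information at the
transmitter,'' \emph{IBM J. Res. Develop.}, vol. 2, pp. 289--293, 1958.
\bibitem{GP} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with
random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, pp. 19--31,
1980.
\bibitem{Co} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans.
Inf. Theory}, vol. 29, pp. 439--441, 1983.
\bibitem{WM} F. M. J. Willems and E. C. van der Meulen, ``The discrete
memoryless multiple-access channel with cribbing encoders,'' \emph{IEEE Trans.
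Inf. Theory}, vol. 31, pp. 313--327, 1985.
\bibitem{BL} S. I. Bross and A. Lapidoth, ``The state-dependent
multiple-access channel with states available at a cribbing encoder,''
arXiv:1007.3896, 2010.
\bibitem{Z} M. Zamanighomi, M. J. Emadi, F. Shirani Chaharsooghi, and M. R.
Aref, ``Achievable rate region for multiple access channel with correlated
channel states and cooperating encoders,'' arXiv:1102.1165, 2011.
\bibitem{EZA} M. J. Emadi, M. Zamanighomi, and M. R. Aref, ``Multiple-access
channel with correlated states and cooperating encoders,'' \emph{IET Commun.},
2012, doi:10.1049/iet-com.2011.0838.
\bibitem{EKSA} M. J. Emadi, M. Nasiri Khormuji, M. Skoglund, and M. R. Aref,
``Multi-layer Gelfand--Pinsker strategies for the generalized multiple-access
channel,'' arXiv:1409.2100, 2014.
\bibitem{Y1} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof
via output statistics of random binning,'' arXiv:1203.0730, 2012.
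\bibitem{Y2} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Non-asymptotic output
statistics of random binning and its applications,'' arXiv:1303.0695, 2013.
\bibitem{Y3} M. H. Yassaee, M. R. Aref, and A. Gohari, ``A technique for
deriving one-shot achievability results in network information theory,''
arXiv:1303.0696, 2013.
\bibitem{LE} C. T. Li and A. El Gamal, ``Strong functional representation
lemma and applications to coding theorems,'' arXiv:1701.02827, 2017.
\bibitem{LA} C. T. Li and V. Anantharam, ``A unified framework for one-shot
achievability via the Poisson matching lemma,'' arXiv:1812.03616, 2018.
\bibitem{LL} Y. Liu and C. T. Li, ``One-shot coding over general noisy
networks,'' arXiv:2402.06021, 2024.
\bibitem{Ma} C. J. Maddison, ``A Poisson process model for Monte Carlo,''
arXiv:1602.05986, 2016.
\bibitem{Me} N. Merhav, ``Exact random coding error exponents of optimal bin
index decoding,'' arXiv:1404.7604, 2014.
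\end{thebibliography}
\end{document}
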